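# Round Holes are Optimally Reliable under Equibiaxial Cyclic Loading at Large Weibull Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the shape of least fatigue failure probability for a traction-free hole in an infinite elastic plate under equibiaxial cyclic load. All smooth, simply connected holes of given area compete, with no bound on curvature, perimeter or diameter. In the local Weibull model for low cycle fatigue, the disc is the unique minimizer once the Weibull modulus exceeds a threshold. The threshold depends only on the damage law and is not explicit. For power law hazards with exponent $p\ge3$, the disc is also optimal among holes whose area is close to that of the disc of equal capacity. For $p<2$ it is not. The proofs rest on a sharp bound for the total boundary stress in terms of the released energy. In three dimensions, under hydrostatic load and for large power law exponents, the ball is the unique optimum among smooth convex cavities of given volume.

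## 1 Introduction

Fatigue cracks start at the surface of a component, at random times and places. In the local Weibull model of Gottschalk and Schmitz [GS], the failure probability is an increasing function of a surface integral of the stress. Bittner and Gottschalk [BG] include thermal loads and prove that an optimally reliable shape exists among deformations of a baseline design with a prescribed $C^{4,\alpha}$ bound. Ceramics are treated in [BGS], and shape derivatives in [Bi].

These results leave open what the optimal shape is, and whether it is a product of the imposed bound. We answer both questions for the basic stress raiser, a hole in an infinite plate under equibiaxial load. **If the Weibull modulus is large enough, the round hole is strictly more reliable than every other smooth, simply connected hole of the same area** (Theorem 7.1). For power laws this is the isoperimetric inequality

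$$\int_{\partial K}|s|^p\,d\ell\ \ge\ 2^p\sqrt{4\pi|K|},\qquad p\ge p_0,\tag{1.1}$$

where $s$ is the hoop stress on the hole $K$ under unit load. The constant $p_0$ is absolute, but comes from a compactness argument. We also prove (1.1) for all $p\geq3$ in a weak neighbourhood of the disc, and disprove it for $p<2$. A three-dimensional analogue holds for convex cavities and large $p$.

The closest earlier results concern the *peak* stress, which is minimized by the equal-strength holes and cavities of Cherepanov, Banichuk and Wheeler [Ch, Ba, Wh]. Integral criteria and rough holes have been studied numerically [Vi, VE]. The classical maximum principle argument shows that a non-circular hole is overloaded somewhere. It does not give (1.1), because the overloaded part may be arbitrarily short while the rest is relieved. This is what happens for $p<2$.

Our proof compares two moments of the boundary stress. The conservation laws of fracture mechanics [Ri, BR] bound the second moment from below. For the first moment we prove a sharp upper bound that holds for every hole. It combines Miranda's subharmonic function [Mi] with a differential inequality along the level lines of the Green function.

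Section 2 sets up the model and Section 3 derives energy identities. Section 4 contains the uniform stress estimates. Section 5 treats nearly round holes, and Section 6 reduces the problem to this case. The optimal shapes are identified in Section 7, and Section 8 lists what remains open. The appendix states the results from function theory that we use.

## 2 Failure Probabilities and the State Equation

We identify $x\in\mathbb R^2$ with $z\in\mathbb C$. The letters $c,C$ denote positive constants that do not depend on the hole, or on the index in a sequence of holes.

**Definition 2.1 (Admissible Holes).** A *hole* $K$ is the closure of a bounded, simply connected $C^{4,\alpha}$ domain. The material occupies $\Omega=\mathbb C\setminus K$, and $\nu$ is the unit normal pointing out of $K$.

We work in plane stress. Under unit equibiaxial load the stress is $\sigma=\operatorname{cof}\nabla^2\phi$, where the Airy function solves

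$$\Delta^2\phi=0\ \text{ in }\Omega,\qquad \phi=|\nabla\phi|=0\ \text{ on }\partial K,\qquad \nabla^2\phi-I\in L^2(\Omega).$$

We extend $\phi$ by zero to $K$. Then $v=\phi-|x|^2/2$ minimizes $\int|\nabla^2v|^2=\int(\Delta v)^2$ among functions equal to $-|x|^2/2$ on $K$. Put

$$s=\Delta\phi=\operatorname{tr}\sigma,\qquad \tau=|s|/2 .$$

On $\partial K$ the von Mises stress is $|s|$. For a disc, $\tau\equiv1$ on the boundary.

The load may be thermal. At constant ambient temperature the convective heat problem has a constant solution, and a plate that is clamped far away carries an equibiaxial thermal stress.

**Definition 2.2 (Damage Law).** A *damage law* is a continuous function $h:[0,\infty)\to[0,\infty)$ that is $C^2$ near $1$ and satisfies $h(1)=1$ and $h(\tau)\ge\tau^\gamma$ for $\tau\ge1$, with some $\gamma>0$. For a Weibull modulus $m>0$ we set

$$J(K)=\int_{\partial K}h(\tau)^m\,d\ell .$$

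The *power law* with exponent $p$ is $J_p(K)=\int_{\partial K}\tau^p\,d\ell$.

**Example 2.3 (Low Cycle Fatigue).** Let $N(\tau)$ be the deterministic life at relative stress $\tau$, for a fixed load amplitude and temperature. In [BG, Section 2.3] it is computed from the Neuber, Ramberg–Osgood and Coffin–Manson–Basquin relations, with an Arrhenius factor that is constant here. Each relation is a sum of two powers. Hence $d\log N/d\log\tau$ is smooth and lies between two negative constants, so $h=N(1)/N$ is a damage law. For unit plate thickness, the probability of failure within $t$ cycles is

$$1-\exp\big(-(t/N(1))^mJ(K)\big).\tag{2.1}$$

## 3 Energy Identities

Since $J$ is translation invariant and scales like a length, we may assume that $K$ is *normalized*. This means that $\Omega$ is the conformal image of $\{|\zeta|>1\}$ under

$$f(\zeta)=\zeta+\sum_{n\ge1}a_n\zeta^{-n}.$$

Thus $K$ has logarithmic capacity one, and $K\subset\overline B_2$. Let $g=f^{-1}$, and let $\omega$ be the image of $d\theta/2\pi$ under $f$. The Green function $G(x)=\int\log|x-y|\,d\omega(y)$ equals $\log|g|$ on $\Omega$ and vanishes on $K$. We write

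$$R^2=\frac{|K|}\pi=1-\sum n|a_n|^2,\qquad \varepsilon^2=\sum|a_n|^2=\int|x|^2d\omega-1 .$$

Note that $\int(|x|-1)^2d\omega\le\varepsilon^2$.

A biharmonic function with $\nabla^2\psi\in L^2(\Omega)$ has the termwise differentiable expansion

$$\psi=l\cdot x+b(\psi)\log|x|+\text{const}+\operatorname{Re}(\beta z/\bar z)+O(|x|^{-1}).$$

We put $M=M(K)=-b(v)$. Integrals that do not converge absolutely are understood as limits over large centred discs.

**Lemma 3.1 (Green Identities).**

(i) Let $H\in C^1(\overline\Omega)$ be harmonic with $H-1\in L^2(\Omega)$, and set $H=0$ on $K$. Then

$$\int_{\mathbb C}(Hs/2-1)=-\pi M,\qquad \int_{\mathbb C}(H-s/2)^2=\pi M+\int_{\mathbb C}(H^2-1).\tag{3.1}$$

(ii) If $\psi\in C^3(\overline\Omega)$ is biharmonic with $\nabla^2\psi\in L^2$, then $\int_\Omega|\psi_{zz}|^2\ge\pi b(\psi)^2/(4M)$.

(iii) If moreover $\psi=0$ on $\partial K$, then $\int_{\partial K}s\,\partial_\nu\psi\,d\ell=4\pi b(\psi)$.

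*Proof.* (i) Green's formula gives $\int_{B_\rho}Hs=\int_{\partial B_\rho}(H\phi_r-\phi H_r)$. The function $H-1$ is $O(|x|^{-2})$ and has zero circular means. So the right side is $2\pi\rho^2-2\pi M+o(1)$. The second identity follows by applying the first to $H$ and to $s/2$.

(ii) We have $\psi_{zz}\phi_{\bar z\bar z}=\partial_{\bar z}(\psi_{zz}\phi_{\bar z}-\psi_{zz\bar z}\phi)$. There is no contribution from $\partial K$, and the expansion at infinity gives $\int_\Omega\psi_{zz}\phi_{\bar z\bar z}=-\pi b(\psi)/4$. The choice $\psi=v$ yields $\int|\phi_{zz}|^2=\pi M/4$. Now apply the Cauchy–Schwarz inequality.

(iii) By (i), $s$ is orthogonal to square integrable harmonic functions, in particular to $\Delta\psi$. Apply Green's formula to $s$ and $\psi$. The term at infinity is $4\pi b(\psi)$. ∎

Taking $H=1$ and $H=s/2$ in (3.1) gives $\int_{\mathbb C}(s/2-1)^2=\pi M$. Hence $M$ is a multiple of the energy released by the hole. By the minimum property of $v$ it increases with $K$, and $M(\overline B_r)=r^2$. The choice $\psi=x\cdot\nabla\phi-2\phi$ in (iii) gives the $M$-integral of [BR]:

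$$\frac1{2\pi}\int_{\partial K}\tau^2\,x\cdot\nu\,d\ell=M.\tag{3.2}$$

**Lemma 3.2 (Bounds for the Energy).** Let

$$\mathcal S=\iint\frac{(|x|^2-|y|^2)^2}{|x-y|^2}\,d\omega(x)\,d\omega(y).$$

Then

$$\int_{|\zeta|>1}\big|1-\tfrac12(s\circ f)f'\big|^2=\pi(M-1),\tag{3.3}$$

$$2(M-1)\ge\varepsilon^2-\sum\frac{|a_n|^2}n+\frac{\mathcal S}2 .\tag{3.4}$$

If $\kappa=\sup_\Omega|g'-1|<1$, then also

$$M-1\le\frac{1+\kappa}{1-\kappa}\sum n|a_n|^2.\tag{3.5}$$

*Proof.* Take $H=\operatorname{Re}g'$ in (3.1). Since $\int_{\mathbb C}(|g'|^21_\Omega-1)=-\pi$, we obtain $\int_\Omega|g'-s/2|^2=\pi(M-1)$. This is (3.3).

For (3.4), take $H=x\cdot\nabla G=1+\operatorname{Re}Q$, where $Q(z)=\int\frac{y}{z-y}\,d\omega(y)$. We use $\int_{\mathbb C}(z-y)^{-1}=-\pi\bar y$, partial fractions, and the identity

$$-\operatorname{Re}\Big(xy\,\frac{\bar x-\bar y}{x-y}\Big)=\frac{|x|^2+|y|^2}2-\frac{(|x|^2-|y|^2)^2}{2|x-y|^2}.$$

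They give

$$\int Q=-\pi(1+\varepsilon^2),\qquad \operatorname{Re}\int Q^2=\pi\big(1+\varepsilon^2-\mathcal S/2\big).$$

Moreover $Q=-1$ inside $K$, and $Q\circ f=f/(\zeta f')-1$. Therefore

$$\int|Q|^2=|K|+\pi\sum\frac{(n+1)^2}n|a_n|^2=\pi\Big(1+2\varepsilon^2+\sum\frac{|a_n|^2}n\Big).$$

Insert $H^2-1=2\operatorname{Re}Q+\frac12|Q|^2+\frac12\operatorname{Re}Q^2$ into (3.1), whose left side is nonnegative. This proves (3.4).

For (3.5), write $s/2-1=\operatorname{Re}\Phi$ on $\Omega$, with $\Phi=O(z^{-2})$ holomorphic. By (3.1),

$$X:=\int_\Omega(\operatorname{Re}\Phi)^2=\pi(M-R^2)=-\int_\Omega\operatorname{Re}\Phi .$$

Changing variables to $\zeta$ shows that $\int_\Omega\Phi\,\overline{g'}=\int_\Omega\Phi^2\overline{g'}=0$ and $\|g'-1\|_2^2=\pi(1-R^2)$. It follows that $X^2\le\pi(1-R^2)\|\Phi\|_2^2$ and

$$2X=\|\Phi\|_2^2+\operatorname{Re}\int_\Omega\Phi^2\ge(1-\kappa)\|\Phi\|_2^2 .$$

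Hence $X\le2\pi(1-R^2)/(1-\kappa)$, which is (3.5). ∎

## 4 Uniform Estimates for the Boundary Stress

For biharmonic $\psi$, Miranda's function $P=|\nabla\psi|^2-\psi\Delta\psi$ satisfies

$$\Delta P=2|\nabla^2\psi|^2-(\Delta\psi)^2=16|\psi_{zz}|^2.\tag{4.1}$$

Consider the nested holes $K_t=\{G\le t\}$ and put

$$M_t=M(K_t),\qquad I_t=\int_t^\infty\frac{du}{M_u},\qquad \widetilde M=\frac1{2I_0}.$$

The normalization of $K_t$ has coefficients $a_ne^{-(n+1)t}$. By (3.3) and (3.5), $e^{-2t}M_t$ is at least $1$ and tends to $1$ as $t\to\infty$.

**Theorem 4.1 (Sharp Bound for the Total Stress).** The function $e^{-2t}M_t$ is nonincreasing, and $\widetilde M\le M$. For every continuous $w$ on $\partial K$,

$$\frac1{2\pi}\int_{\partial K}\tau|w|\,d\ell\le\widetilde M^{1/2}\Big(\int w^2d\omega\Big)^{1/2}.\tag{4.2}$$

In particular, every hole satisfies $\int_{\partial K}|s|\,d\ell\le4\pi\sqrt M$, with equality for discs.

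*Proof.* For smooth $w$, let $\psi$ be the biharmonic function with $\nabla^2\psi\in L^2$ and boundary data $\psi=0$, $\partial_\nu\psi=w$. Then $P=w^2$ on $\partial K$ and $P=|l|^2+O(|x|^{-1})$ at infinity. Green's representation formula, (4.1), and Lemma 3.1(ii) for each $K_t$ give

$$\int w^2d\omega=|l|^2+\frac1{2\pi}\int_\Omega G\,\Delta P\ge\frac8\pi\int_0^\infty\!\!\int_{G>t}|\psi_{zz}|^2\,dt\ge2b(\psi)^2I_0 .$$

Since $d\omega=|\nabla G|\,d\ell/2\pi$, Lemma 3.1(iii) reads $2b(\psi)=\int sw|\nabla G|^{-1}d\omega$. By duality,

$$\int\frac{s^2}{|\nabla G|^2}\,d\omega\le\frac2{I_0}=4\widetilde M.\tag{4.3}$$

This implies (4.2).

The argument did not use the normalization, so it applies to every $K_t$. These holes form a smooth family. Hence $M_t$ is continuous for $t\geq0$, and the Airy functions $\phi_t$ are differentiable in $t>0$; see [SZ]. The function $\psi=-\partial_t\phi_t$ vanishes on $\partial K_t$, has normal derivative $s_t/|\nabla G|$, and satisfies $b(\psi)=\dot M_t$. Lemma 3.1(iii) and (4.3) therefore give

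$$\dot M_t\le1/I_t .$$

Consequently $\frac d{dt}(M_tI_t)=\dot M_tI_t-1\le0$. Since $M_tI_t\to\frac12$ at infinity, we have $M_tI_t\ge\frac12$. This yields $\widetilde M\le M$ and $\dot M_t\le2M_t$. ∎

We also need a local estimate, whose proof uses Ahlfors' comparison argument [Ah]. For a bounded simply connected domain $O$ with Riemann map $F:B_1\to O$, put $\rho_O(F(\zeta))=\frac12(1-|\zeta|^2)|F'(\zeta)|$. Then $\Delta\log\rho_O=-\rho_O^{-2}$, and $\rho_O\le2\operatorname{dist}(\cdot,\partial O)$ by Koebe's theorem.

**Lemma 4.2.** Let $O$ be of class $C^{4,\alpha}$. If $u\in C^4(\overline O)$ and $u=|\nabla u|=0$ on $\partial O$, then

$$\int_{\partial O}|\Delta u|\,d\ell\le\int_O\rho_O|\Delta^2u| .$$

*Proof.* Let $\psi$ be biharmonic, with $\psi=0$ and a smooth normal derivative of modulus at most $1$ on $\partial O$. Then $P\le1$ by (4.1), and $|\psi|/\rho_O$ has boundary values at most $1$. At an interior maximum of this quotient exceeding $1$, we would have

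$$0\ge\Delta\log(|\psi|/\rho_O)=\rho_O^{-2}-P\psi^{-2}>0 .$$

Thus $|\psi|\le\rho_O$. Green's formula gives $|\int_{\partial O}\Delta u\,\partial_\nu\psi|=|\int_O\psi\Delta^2u|$. Take the supremum over the boundary data. ∎

Two quantities govern the rest of the proof:

$$\mathcal D=2M-\widetilde M-1-\varepsilon^2,\qquad \lambda^2=M-1+\varepsilon^2 .$$

Here $\lambda=0$ only for the disc. Since $\widetilde M\le M$,

$$\mathcal D\ge\lambda^2-2\varepsilon^2\ge-\lambda^2.\tag{4.4}$$

**Lemma 4.3 (Lower Bound for the Objective).** Let $h$ be a damage law and $p=mh'(1)$. For all $m$ large enough in terms of $h$, every normalized hole satisfies

$$\frac{J(K)}{2\pi}\ge M+\frac{p-2}2\,\mathcal D-C\varepsilon^2 .$$

*Proof.* Put $y=(p-1)(\tau-1)$. We claim that for $\tau>0$ and $0\le r\le2$,

$$h(\tau)^m/\tau\ge1+ry-4(r-1)^2.$$

For $y\le-2$ the right side is nonpositive. For $y\ge Y$, with $Y$ depending only on $h$, the left side is at least $\tau^{\gamma m-1}\ge1+cy^2\ge1+2y$. On $[-2,Y]$ the left side converges to $e^y$ in $C^2$, and its value and slope at $y=0$ are exactly $1$. For large $m$ it is therefore at least $1+y+y^2/16$, which proves the claim.

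Equivalently,

$$h(\tau)^m\ge(p-1)r\tau^2-(p-2)\tau w,\qquad w=r+\frac{(r-1)+4(r-1)^2}{p-2}.$$

Set $r=|x|\ge x\cdot\nu$ and integrate. By (3.2), (4.2) and the arithmetic–geometric mean inequality,

$$\frac{J(K)}{2\pi}\ge(p-1)M-\frac{p-2}2\Big(\widetilde M+\int w^2d\omega\Big).\tag{4.5}$$

Finally, $w^2\le r^2+(r^2-1+C(r-1)^2)/(p-2)$. ∎

## 5 Nearly Round Holes

Smallness of $\lambda$ is a weak form of roundness. It allows arbitrarily rough boundaries. It even allows a large tongue of material that enters the hole through a narrow neck. The hypothesis on $G$ in the next proposition limits the influence of such tongues. We often omit the index in sequences.

**Proposition 5.1.** Let $K_j$ be normalized holes with $0<\lambda_j\to0$ and

$$\max_{|x|\le1/2}G_j=o(\lambda_j^2).\tag{5.1}$$

Then, along a subsequence,

$$\mathcal D\ge c\lambda^2,\qquad 2(M-1)\ge2|a_1|^2+3|a_2|^2-o(\lambda^2).$$

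*Proof.* We may assume that $a_n/\lambda\to b_n$ for every $n$.

*Step 1.* On the unit circle, the functions $u_j=(|f_j|^2-1)/\lambda_j$ are bounded in $L^2$ and converge weakly to $u=2\operatorname{Re}\sum b_n\zeta^{-n-1}$. By (3.4), the quotients

$$\frac{u_j(\zeta)-u_j(\zeta')}{|f_j(\zeta)-f_j(\zeta')|}$$

are bounded in $L^2$. Since $f_j\to\zeta$ strongly in $L^2$, their weak limit is $(u(\zeta)-u(\zeta'))/|\zeta-\zeta'|$. The mean square of this function is $\sum|k||\hat u_k|^2$. Hence

$$\liminf\mathcal S/\lambda^2\ge2\sum(n+1)|b_n|^2.\tag{5.2}$$

Together with (3.4), this proves the second assertion.

*Step 2.* Jensen's inequality gives

$$\widetilde M-1\le\int_0^\infty2e^{-2t}(e^{-2t}M_t-1)\,dt .$$

The bracket lies in $[0,\lambda^2]$ by Theorem 4.1. For fixed $t>0$, (3.5) applies to the normalization of $K_t$ with $\kappa\to0$. The reverse Fatou lemma yields

$$\limsup\frac{\widetilde M-1}{\lambda^2}\le\sum\frac n{n+2}|b_n|^2 .$$

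Now $\frac1n+\frac n{n+2}\le\frac23(n+1)$. So (3.4) and (5.2) give

$$\mathcal D\ge\frac{\mathcal S}2-\lambda^2\sum\Big(\frac1n+\frac n{n+2}\Big)|b_n|^2-o(\lambda^2)\ge\frac{\mathcal S}6-o(\lambda^2).\tag{5.3}$$

*Step 3.* Put $X=|x|^2\in[0,4]$, with $\omega$-mean $\bar X=1+\varepsilon^2\in[1,2]$. Then

$$\log\max(X,\tfrac14)\ge\log\bar X+\frac{X-\bar X}{\bar X}-C(X-\bar X)^2 .$$

The $\omega$-integral of the left side is twice the mean of $G$ over $|x|=\frac12$. Also $\int(X-\bar X)^2d\omega\le8\mathcal S$. Thus (5.1) implies $\varepsilon^2\le C\mathcal S+o(\lambda^2)$. With (4.4) and (5.3), we conclude that $\lambda^2\le C\mathcal D+o(\lambda^2)$. ∎

**Lemma 5.2.** If normalized non-circular holes satisfy $R_j\to1$, then $\lambda_j\to0$ and (5.1) holds.

*Proof.* We have $\varepsilon\to0$ and $f_j\to\zeta$ locally uniformly. Hence $K_j\subset B_{1+o(1)}$, so $M\to1$ and $|B_1\setminus K_j|\to0$.

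The circular means of $G$ are at least $\log^+|x|$, and $\int_{\mathbb C}(G-\log^+|x|)=\pi\varepsilon^2/2$. Therefore $\int_{B_1}G\le\pi\varepsilon^2/2$. The sub-mean-value property gives $G\le C\varepsilon^2$ on $B_{3/4}$. A second application gives $G\le C\varepsilon^2|B_1\setminus K|$ on $\overline B_{1/2}$. ∎

## 6 Holes with Small Failure Probability

We now show that a bound on a high moment of the boundary stress controls the stress inside the material, with the sharp constant.

### 6.1 Blow-up Estimates

A *scaled state* $(K,\phi)$ consists of a hole and a nonzero multiple of its Airy function. We still write $s=\Delta\phi$, and $\langle u\rangle_B$ denotes the mean over $B$.

**Lemma 6.1 (Compactness).** Let $(K_j,\phi_j)$ be scaled states with $0\in K_j$, $\operatorname{diam}K_j\ge c$, and

$$|\langle s_j\rangle_{B_r(x)}|\le2\max(1,r^{-1/4})\quad\text{for all }x,r.$$

Then $\phi_j$ is bounded in $C^{1,3/4}_{\rm loc}$ and in $H^2_{\rm loc}$. Moreover $\int_B|\nabla^2\phi_j|^2\le Cr^{3/2}$ for discs $B$ of radius $r$ that meet $K_j$ and lie in a fixed bounded set.

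*Proof.* The mean of $\phi$ over $\partial B_r(x)$ equals $\phi(x)+\int_0^r\frac t2\langle s\rangle_{B_t(x)}dt$. For a radial mollifier $\varrho_r$ we therefore have $|\phi-\varrho_r*\phi|\le C\max(r^2,r^{7/4})$. Put $u_r=\varrho_r*\varrho_r*\phi$. From

$$u_{2r}-u_r=(\varrho_{2r}+\varrho_r)*(\varrho_{2r}*\phi-\varrho_r*\phi)$$

we obtain $|\nabla^k(u_{2r}-u_r)|\le C_kr^{-k}\max(r^2,r^{7/4})$.

Summing over dyadic $r<1$ bounds $\phi-u_1$ in $C^{1,3/4}$. Summing over dyadic $r\ge1$ bounds $\nabla^3u_1$, because $\nabla^3u_r\to0$ as $r\to\infty$. Also $|\Delta u_1|\le C$.

Thus $\phi_j$ is locally bounded in $C^{1,3/4}$ up to a harmonic polynomial of degree two. This polynomial is bounded as well, since $\phi_j$ and $\nabla\phi_j$ vanish at $0$ and at a second point at a fixed distance from $0$.

Testing the equation with $\eta^4\phi_j$, for a cutoff $\eta$, gives Caccioppoli's inequality

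$$\int_{B_r}|\nabla^2\phi_j|^2\le C\int_{B_{2r}}\big(r^{-2}|\nabla\phi_j|^2+r^{-4}\phi_j^2\big).$$

The remaining claims follow. ∎

**Lemma 6.2 (Nearly Flat Boundaries).** In Lemma 6.1, suppose also that:

- each compact subset of $\{x_2>0\}$ eventually misses $K_j$;
- $\operatorname{dist}(x,K_j)\to0$ whenever $x_2=0$;
- $\phi_j\to x_2^2/2$ locally uniformly on $\{x_2>0\}$.

Then, for $0<\vartheta<1$,

$$\liminf_j\int_{\partial K_j\cap\{|s_j|>\vartheta\}}s_j^2\,d\ell\ge1-\vartheta .$$

*Proof.* Fix small $\eta,\delta>0$. Constants may depend on $\eta$, but not on $\delta$.

*Crosscuts.* For $a\in\{0,2\}$, take the segment $[a,a+1]\times\{\delta\}$ and join each endpoint to a nearest point of $K_j$. The two added legs converge to vertical segments. Each resulting crosscut divides $\Omega_j\cup\{\infty\}$ into two Jordan domains, adjacent to the upper and lower sides of the segment.

The two upper sides can be joined without crossing either crosscut. Hence the two lower domains are disjoint, and one of them is bounded. Call it $O_j$. Passing to a subsequence, we fix the corresponding $a$.

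*A cutoff.* Choose a smooth $\chi_0:[0,2]\to[0,1]$, equal to $1$ near $0$ and $2$ and to $0$ near $1$, with

$$\int_0^1y\,\big|(y^2\chi_0/2)''''\big|\,dy\le1+\eta.\tag{6.1}$$

On $(0,1)$, a sufficiently slowly decreasing function of $\log y$ has this property. Indeed, with $\partial=y\,d/dy$,

$$y^2(y^2\chi_0)''''=(\partial+2)(\partial+1)\partial(\partial-1)\chi_0 .$$

Take $\chi_0(x_2/\delta)$ on $(a,a+1)\times(0,2\delta)$ and $1$ elsewhere. Multiply by a cutoff that vanishes within distance $3\delta$ of $(a,0)$ and $(a+1,0)$, and equals $1$ outside the union $E$ of the discs of radius $4\delta$ about these points.

The product $\chi$ is smooth, satisfies $|\nabla^k\chi|\le C\delta^{-k}$, and vanishes near the crosscut. Outside $E$, the part of $\operatorname{supp}\nabla\chi$ below the segment lies in $O_j$ for large $j$, and the part above does not. We round the corners of $O_j$ inside $\{\chi=0\}$.

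*The second moment.* The field $2s\nabla\partial_2\phi-2\partial_2\phi\nabla s-s^2e_2$ is divergence free. Its normal component on $\partial K$ is $s^2\nu_2$. This is a form of Rice's integral [Ri]. Integration by parts gives

$$\int_{\partial O_j}\chi s^2\,d\ell\ge\Big|\int_{O_j}4s\,\nabla\chi\cdot\nabla\partial_2\phi+2s\,\partial_2\phi\,\Delta\chi-s^2\partial_2\chi\Big| .$$

By Lemma 6.1, $E$ contributes $O(\delta^{1/2})$. On the rest of $\operatorname{supp}\nabla\chi$ the convergence is smooth, and the integrand tends to $3\partial_2\chi+2x_2\partial_2^2\chi$. Its integral over $0<x_2<\delta$ is $-1$. Hence

$$\liminf_j\int_{\partial O_j}\chi s^2\,d\ell\ge1-C\delta^{1/2}.$$

*The first moment.* Apply Lemma 4.2 to $\chi\phi_j$, and put $d=\operatorname{dist}(\cdot,K_j)$. On $E$ we use $\rho_{O_j}\le2d$ and Lemma 6.1. The only term containing third derivatives of $\phi_j$ is $4\nabla\chi\cdot\nabla s$. Caccioppoli's inequality for the harmonic function $s$, with a cutoff multiplied by $d$, gives $\int_{E\cap\Omega_j}d^2|\nabla s|^2\le C\delta^{3/2}$. So $E$ contributes $O(\delta^{3/4})$.

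On the rest of the support, $\limsup\rho_{O_j}(x)\le x_2$. To see this, consider Riemann maps onto $O_j$ sending $0$ to $x$. By Hurwitz' theorem, every nonconstant limit omits the real axis. The bound then follows from Schwarz' lemma. With (6.1),

$$\limsup_j\int_{\partial O_j}\chi|s|\,d\ell\le1+\eta+C\delta^{3/4}.$$

Finally, $s^21_{\{|s|>\vartheta\}}\ge\chi(s^2-\vartheta|s|)$. Let $\delta\to0$ and then $\eta\to0$. ∎

### 6.2 A Maximum Principle and Its Consequences

In this subsection, $K_j$ are normalized non-circular holes with

$$\int_{\partial K_j\cap\{\tau_j>1\}}\tau_j^{q_j}\,d\ell\le2\pi,\qquad q_j\to\infty.\tag{6.2}$$

**Proposition 6.3 (Maximum Principle for High Moments).** The numbers

$$\Lambda_j=\sup_{x,r}\ \min(r,1)^{1/q_j}\,|\langle s_j/2\rangle_{B_r(x)}|$$

satisfy $\limsup\Lambda_j\le1$.

*Proof.* Otherwise there are $\Lambda>1$ and, along a subsequence, discs of radius $r_j$ on which the expression exceeds both $\Lambda$ and $(1-1/j)\Lambda_j$. By the mean value property, we may enlarge each disc until its closure meets $K_j$. Since $\int(s/2-1)^2\le4\pi$, the radii are bounded.

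Let $A_j$ be the mean of $s_j$ over the chosen disc. Move a point of $K_j$ in the closed disc to the origin, rescale lengths by $r_j$, and divide stresses by $A_j$. The scaled states satisfy

$$|\langle s_j\rangle_{B_r(x)}|\le(1+o(1))\max(1,r^{-1/q_j}),$$

and the mean over one unit disc is $1$.

By Lemma 6.1, a subsequence converges to a function $\phi$. We may assume that the holes converge in the sphere to a nondegenerate continuum $K_\infty$, on which $\phi$ and $\nabla\phi$ vanish. We have $|\Delta\phi|\le1$, and therefore $\Delta\phi=1$ almost everywhere on a unit disc $B$.

Since $\Delta\phi=0$ almost everywhere on $K_\infty$, some component $U$ of its complement meets $B$. On $U$, the harmonic function $\Delta\phi$ is identically $1$. Thus $\bar z-4\phi_z$ is holomorphic in $U$ and equals $\bar z$ on $\partial U$. As $\partial U$ contains a nondegenerate continuum, Theorem A.2 provides a regular analytic boundary arc with one side in $U$. On that side, $\phi=d^2/2+O(d^3)$, where $d$ is the distance to the arc.

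Now zoom in at a point of this arc, with factors $\mu_j\ge1/q_j$ tending to zero sufficiently slowly. After a rigid motion, the resulting states satisfy the hypotheses of Lemma 6.2. Choose $\vartheta<1$ with $\vartheta\Lambda>1$. In the original variables we obtain

$$\int_{\{|s_j|>\vartheta|A_j|\}}\tau_j^{q_j}\,d\ell\ge c\mu_jr_j(\vartheta|A_j|/2)^{q_j}\ge\frac c{q_j}(\vartheta\Lambda)^{q_j}\to\infty .$$

On this set $\tau_j>1$, so (6.2) is contradicted. ∎

**Lemma 6.4.** Under (6.2), $\lambda_j\to0$.

*Proof.* Apply Lemma 6.1 to translates of $\phi_j/2$. Along a subsequence, $\phi_j\to\phi$, $f_j\to f$ and $K_j\to K_\infty$. By the kernel theorem, the range $U$ of $f$ is the unbounded component of $\mathbb C\setminus K_\infty$.

On $U$, the function $\Delta\phi$ is harmonic and tends to $2$ at infinity. It is at most $2$ by Proposition 6.3. Hence $\Delta\phi\equiv2$ on $U$.

For a suitable $x_0$, the harmonic function $\phi-|x-x_0|^2/2$ equals $b\log|x|+O(1)$. Its angular derivative about $x_0$ is bounded, harmonic and zero on $\partial U$, so it vanishes. Therefore

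$$\phi=|x-x_0|^2/2+b\log|x-x_0|+\text{const}\quad\text{on }U .$$

Since $\nabla\phi=0$ on $\partial U$, we have $b<0$, $x_0\notin U$, and $\partial U$ lies on a circle about $x_0$. So $U$ is the exterior of a disc and $f(\zeta)=\zeta$.

Now $\sum n|a_n|^2\le1$ gives $\varepsilon_j\to0$, and $K_j\subset B_{1+o(1)}$ gives $M\to1$. ∎

**Lemma 6.5 (Exclusion of Tongues).** If (6.2) holds and $q_j\lambda_j^2\ge c$, then (5.1) holds.

*Proof.* Write $t=|\zeta|-1$.

*Step 1.* Since $s$ is real, (3.3) gives $\int\sin^2(\arg f')\le\pi\lambda^2$. Also $|\nabla\arg f'|\le C/t$ by Theorem A.1. Hence there is an absolute $L$ such that $|\sin\arg f'|<\frac12$ for $t>L\lambda$. By connectedness, $|\arg f'|<\pi/6$ there. Consequently

$$\int_{t>L\lambda}|\log f'|^2=2\int_{t>L\lambda}(\arg f')^2\le C\lambda^2 .$$

The mean value property bounds $\log f'$ for $t>2L\lambda$. Using (3.3) again, we get

$$\int_{t>2L\lambda}(1-\tfrac12s\circ f)^2\le C\lambda^2.\tag{6.3}$$

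*Step 2.* For arbitrary $|\zeta_j|=1$, consider the harmonic functions

$$u_j(\xi)=1-\tfrac12s_j\big(f_j(\zeta_j(1+\lambda_j\xi))\big),\qquad\operatorname{Re}\xi>0 .$$

For $\xi$ in a compact set, Theorem A.1 shows that the image points have distance at least $c\lambda_j^2\geq c/q_j$ from $K_j$. Proposition 6.3 therefore gives $u_j\ge-o(1)$ locally uniformly.

By Harnack's inequality and (6.3), a subsequence converges to a nonnegative harmonic function that is square integrable on $\operatorname{Re}\xi>2L$. A positive harmonic function on the half-plane is at least $c\operatorname{Re}\xi/|1+\xi|^2$, which is not square integrable there. So $u_j\to0$ locally uniformly.

*Step 3.* Suppose that (5.1) fails. Along a subsequence there are points $\zeta''=\zeta_j(1+t_j)$ with $|f_j(\zeta'')|\le\frac12$ and $t_j\ge c\lambda_j^2$. The bound $|f(\zeta)-\zeta|\le\varepsilon/\sqrt{2t}$ shows that $t_j\le C\lambda_j^2$.

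Let $\zeta'=\zeta_j(1+\lambda_j\xi)$, with $\xi$ in a compact subset of the sector $|\arg\xi|<\pi/4$. The same bound gives $|f_j(\zeta')|\to1$. Apply Goluzin's inequality to $\zeta',\zeta''$ with weights $2,-1$, and use $|f_j'(\zeta'')|\le C/t_j$. For large $j$ this yields

$$4\log|f_j'(\zeta')|\ge4\log\frac1{\lambda_j|\xi|}-2\log\frac1{t_j}-C .$$

Thus $|f_j'(\zeta')|\ge c/|\xi|$, with $c$ independent of the compact set. On the other hand, (3.3) gives

$$\int|1-(1-u_j)f_j'(\zeta')|^2\,dA(\xi)\le\pi .$$

Since $u_j\to0$ and $|\xi|^{-2}$ is not integrable at the vertex of the sector, this contradicts Fatou's lemma. ∎

## 7 The Optimal Shapes

**Theorem 7.1 (Optimality of the Round Hole).** For every damage law $h$ there is $m_0$ such that, for all $m\ge m_0$ and all holes $K$,

$$J(K)\ge\sqrt{4\pi|K|},$$

with equality if and only if $K$ is a disc.

*Proof.* Discs give equality. Suppose that $m_j\to\infty$ and that $K_j$ are normalized non-circular holes with $J(K_j)\le2\pi R_j$. Then (6.2) holds with $q_j=\gamma m_j$, and $\lambda_j\to0$ by Lemma 6.4.

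After passing to a subsequence, there are two cases. If $m_j\lambda_j^2\ge c$, Lemma 6.5 gives (5.1). If $m_j\lambda_j^2\to0$, then Lemma 4.3 and (4.4) give $R_j\to1$, and (5.1) follows from Lemma 5.2.

In both cases, Proposition 5.1 and Lemma 4.3 yield

$$1\ge R_j\ge\frac{J(K_j)}{2\pi}\ge1+(cm_j-C)\lambda_j^2>1$$

for large $j$. This is a contradiction. ∎

**Corollary 7.2 (Optimal Reliability).** In the low cycle fatigue model of Example 2.3, let $m\ge m_0$. Among holes of given area, the disc uniquely minimizes both the failure probability and the hazard rate at every time $t>0$. It is thus optimal in all three senses of [BG, Section 2.2].

*Proof.* By (2.1), both quantities are strictly increasing functions of $J$. ∎

**Theorem 7.3 (Local Optimality for All $p\ge3$).** There is an absolute $\eta>0$ with the following property. If $p\ge3$ and $K$ is a hole with $|K|\ge(1-\eta)\pi\operatorname{cap}(K)^2$, then $J_p(K)\ge\sqrt{4\pi|K|}$, with equality only for discs.

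*Proof.* Consider normalized non-circular holes with $A=1-R^2=\sum n|a_n|^2\to0$, and arbitrary exponents $p\ge3$. It suffices to prove strict inequality along a subsequence. Lemma 5.2 and Proposition 5.1 apply.

By Young's inequality, (4.5) holds for $J_p$ with $w=r^{(p-1)/(p-2)}$. By Bernoulli's inequality, $w^2\le r^2+r^2(r^2-1)/(p-2)$.

On the unit circle put $k=f-\zeta$, so that $|f|^2-1=2\operatorname{Re}(\bar\zeta k)+|k|^2$. The embedding $H^{1/2}\subset L^4$ gives $\|k\|_4^2\le CA$. Hence $\int r^2(r^2-1)\,d\omega\le3\varepsilon^2+o(A)$. Since $2R\le2-A$,

$$\frac{J_p}\pi-2R\ge(p-2)\mathcal D+\big[2(M-1)+A-3\varepsilon^2\big]-o(A).$$

The bracket is at least $A-3\lambda^2$. By Proposition 5.1, it is also at least $-o(\lambda^2)$, and $(p-2)\mathcal D\ge c\lambda^2$. Combine the two bounds for the bracket, giving the first a small fixed weight. The right side is then eventually positive. ∎

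**Example 7.4 (Failure for $p<2$).** We use the classical hypotrochoids, which correspond to the cycloid surfaces of Chiu and Gao [CG]. Let $f=\zeta+\frac kn\zeta^{-n}$ with $0<k<1$, and let $H=\operatorname{Re}(2g'-1)$. Then

$$(H\circ f)|f'|^2=1-k^2|\zeta|^{-2n-2}$$

is radial. So $H$, like $s/2$, is orthogonal to square integrable harmonic functions. In particular $H-s/2$ is orthogonal to itself, and $H=s/2$. Therefore

$$J_p=(1-k^2)^p\int_0^{2\pi}|1-ke^{i\theta}|^{1-2p}d\theta,\qquad R^2=1-k^2/n .$$

For $0<p<2$, the first expression tends to zero as $k\to1$. The infimum of $J_p$ at given area is thus zero, even in the class of Theorem 7.3.

We finally consider a cavity $K\subset\mathbb R^3$ in an isotropic medium with positive Lamé constants, under remote stress $I$. Put $\tau=\frac23\sigma_v$, where $\sigma_v$ is the von Mises stress. On a spherical cavity, $\tau\equiv1$.

**Theorem 7.5 (Convex Cavities).** There is $p_1$, depending only on the Lamé constants, such that for $p\ge p_1$ the ball uniquely minimizes $\int_{\partial K}\tau^p\,dA$ among convex $C^{4,\alpha}$ cavities of given volume.

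*Proof.* Let $|K|=4\pi/3$, with centroid $0$. Denote Young's modulus, the shear modulus and Poisson's ratio by $E$, $\mu$ and $\nu_P$.

*Energy.* If $s_1,s_2$ are the principal stresses on the wall, the energy density there is

$$W=\frac{(1-\nu_P)(s_1+s_2)^2+(1+\nu_P)(s_1-s_2)^2}{4E}.$$

Since $\nu_P<\frac12$, we have $W\le W_0\tau^2$ with $W_0=9(1-\nu_P)/(4E)$. The released energy is

$$\mathcal E=\frac{3(1-2\nu_P)}{2E}|K|+\max_u\Big(\int_{\partial K}u\cdot\nu\,dA-\int_{\mathbb R^3\setminus K}W(u)\Big).$$

It satisfies the $M$-integral identity $\int_{\partial K}W\,x\cdot\nu\,dA=3\mathcal E$ of [BR]. With $e=\mathcal E/(W_0|K|)$, it follows that

$$\int_{\partial K}\tau^2\,x\cdot\nu\,dA\ge4\pi e,\qquad \int_{\partial K}\tau^p\,dA\ge\frac{4\pi e^{p/2}}{\operatorname{diam}K}.\tag{7.1}$$

The second bound uses Jensen's inequality for the probability measure $x\cdot\nu\,dA/4\pi$.

Let $\Psi$ be the Newtonian potential with $\Delta\Psi=1_K$, and put $\delta=\langle|\nabla^2\Psi-I/3|^2\rangle_K$. Then $\int_{K^c}|\nabla^2\Psi|^2=(\frac23-\delta)|K|$. Testing with multiples of $\nabla\Psi$, in the manner of Hashin and Shtrikman [HS], gives $e\ge1+c\delta$.

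*Capacity.* Let $k$ be the density of the equilibrium probability measure of $K$. The function $\operatorname{tr}\sigma-3$ is harmonic and square integrable, so $\int k\operatorname{tr}\sigma\,dA=3$. Since $\tau\ge|\operatorname{tr}\sigma|/3$, Hölder's inequality gives $\int\tau^p\ge1/\int k^2$ for $p\geq2$. Rellich's identity reads $\int k^2(x-x_0)\cdot\nu\,dA=1/\operatorname{Cap}K$, where $\operatorname{Cap}B_1=4\pi$. Therefore

$$\int_{\partial K}\tau^p\,dA\ge\operatorname{inradius}(K)\operatorname{Cap}K.\tag{7.2}$$

*Compactness.* Suppose that $p_j\to\infty$ and that non-spherical cavities $K_j$ satisfy $\int\tau^{p_j}\le4\pi$. Let $l_1\ge l_2\ge l_3$ be the semi-axes of the inscribed John ellipsoid, so that $l_1l_2l_3\asymp1$.

Assume $l_1\to\infty$. Comparison with a spheroid gives $\operatorname{Cap}K\ge cl_1/\log l_1$. By (7.2), $l_1l_3\le C\log l_1$, and hence $l_2/l_3\ge cl_1/\log^2l_1$. In the coordinates of the ellipsoid, consider

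$$u=\operatorname{sgn}(x_3)\,\eta(x_1/l_1,x_2/l_2,x_3/l_2)\,e_3 ,$$

where $0\le\eta\in C_c^\infty(B_1)$ and $\eta(0)>0$. Its jump set lies inside $K$. Its flux through $\partial K$ is at least $cl_1l_2-Cl_1l_3$, and its energy is at most $Cl_1$. Testing with multiples of $u$ gives $e\ge cl_2/l_3$, which contradicts (7.1).

So the diameters are bounded, and (7.1) forces $e\to1$ and $\delta\to0$. On a limit body, $\Psi=|x-x_0|^2/6+\text{const}$. The field $(x-x_0)\times\nabla\Psi$ is harmonic outside the body and vanishes on it and at infinity. Thus $\Psi$ is radial, and the limit is $\overline B_1$.

*Expansion.* We conclude as in Fuglede [Fu]. Write the radial function of $K_j$ as $\exp u$. By convexity, $u\to0$ in $W^{1,\infty}(S^2)$. With $\beta=2/(p_j-2)$, the volume constraint gives

$$\int_{\partial K}(x\cdot\nu)^{1+\beta}dA=\int_{S^2}\frac{\exp((3+\beta)u)}{(1+|\nabla u|^2)^{\beta/2}}=4\pi+\frac\beta2\int_{S^2}(3u^2-|\nabla u|^2)+o(\beta\|u\|_{H^1}^2).$$

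By the volume and centroid constraints, the components of $u$ of degree $0$ and $1$ are $o(\|u\|_2)$. All other eigenvalues of $-\Delta_{S^2}$ are at least $6$. The integral is therefore less than $4\pi$. Hölder's inequality in the first bound of (7.1) now gives $\int\tau^{p_j}>4\pi$, a contradiction. ∎

## 8 Summary and Outlook

For a single hole under equibiaxial load and at large Weibull modulus, the optimal reliability problem needs no uniform regularity bound. Its unique solution is the disc, and no roughness, overhang or inward tongue improves on it.

The thresholds $m_0$ and $p_1$ are not effective. We therefore cannot say whether the measured modulus of a particular alloy exceeds them. Theorems 7.1 and 7.3 and Example 7.4 suggest that (1.1) holds exactly for $p\ge2$, but we have not proved this. Other open cases are anisotropic loads, several holes, non-uniform temperature fields, and non-convex cavities in three dimensions.

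## A Appendix

**Theorem A.1 (Univalent Functions [Po]).** Let $f(\zeta)=\zeta+\sum_{n\ge1}a_n\zeta^{-n}$ be univalent on $|\zeta|>1$, and let $K$ be its omitted set. Then $K\subset\overline B_2$, $\operatorname{diam}K\geq2$, and

$$\Big|\frac{f''}{f'}\Big|\le\frac C{|\zeta|-1},\qquad\operatorname{dist}(f(\zeta),K)\ge\tfrac14(|\zeta|-1)|f'(\zeta)| .$$

Goluzin's inequality states that, for points $|\zeta_i|>1$ and complex weights $c_i$,

$$\Big|\sum_{i,k}c_ic_k\log\frac{f(\zeta_i)-f(\zeta_k)}{\zeta_i-\zeta_k}\Big|\le\sum_{i,k}c_i\bar c_k\log\frac1{1-(\zeta_i\bar\zeta_k)^{-1}} .$$

On the diagonal the quotient means $f'$. In particular $|\log f'|\le-\log(1-|\zeta|^{-2})$. These maps form a compact family, and their locally uniform convergence is equivalent to kernel convergence of their ranges.

**Theorem A.2 (Sakai [Sa]).** Let $z_0$ be a non-isolated boundary point of an open set $U\subset\mathbb C$. Suppose that, near $z_0$, some function is holomorphic in $U$, continuous on $\overline U$, and equal to $\bar z$ on $\partial U$. Then, in a smaller neighbourhood, $\partial U$ is one of the following: a regular analytic arc, a subset of such an arc, two tangent regular analytic arcs, or an analytic arc with a cusp at $z_0$.
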